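\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lc}{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Exact Morse--Bott Landscapes for Diffusion Priors\\
\large Realizable Manifolds and the Obstruction at Infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent theory of blind inverse problems models the potential of a diffusion prior as a Morse--Bott function, constant along a manifold of images and curved across it. The evidence for this model is numerical, and the exact potential of a finite training set is now known to have only finitely many critical points. We ask which manifolds can occur for an \emph{exact} diffusion potential, that is, the negative logarithm of the Gaussian convolution of a compactly supported distribution.

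For algebraic manifolds we give a complete answer, in every dimension and codimension. Such a manifold occurs if and only if it is \emph{circular}: its Zariski closure in the sphere $\R^N\cup\{\infty\}$ avoids the point $\infty$. Cassini ovals and tori of revolution occur at every noise level, whereas an ellipse that is not a circle never does. We also determine which convex sets can hold the data as the noise vanishes. The answer depends on the complex points of the manifold. Finally, every compact smooth manifold of images of dimension less than $N/2$ becomes, after an arbitrarily small deformation, the exact Morse--Bott set of minimizers of a diffusion potential. This holds at all small noise levels, with data confined to the range of pixel values and a spectral gap of optimal order.
\end{abstract}

\section{Introduction}

Let $\mu$ be the distribution of a random image in $\R^N$. Since pixel values are bounded, a \emph{data distribution} will always mean a Borel probability measure with compact support. At noise variance $t>0$, a perfectly trained diffusion model \cite{song} represents the density and the potential
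\begin{equation}\label{eq:potential}
p_t=\mu\star g_t,\qquad q_t=-\log p_t,\qquad\text{where}\quad g_t(x)=(2\pi t)^{-N/2}e^{-|x|^2/2t}.
\end{equation}
In a blind inverse problem, an image $x$ and the parameter $\theta\in\R^P$ of a linear operator $A(\theta)$ can be estimated from a measurement $y$ by minimizing
\begin{equation}\label{eq:posterior}
L(x,\theta;y)=\frac{1}{2\sigma^2}|A(\theta)x-y|^2+q_t(x).
\end{equation}

Nguyen, Pauwels and Weiss \cite{npw} obtained local recovery guarantees for \eqref{eq:posterior} when the true image lies on a nondegenerate manifold of minimizers of the potential. They support this Morse--Bott hypothesis with the Hessian spectra of trained networks. The hypothesis is much stronger than the usual assumption that $\mu$ lives near a manifold. That assumption describes the score in the normal directions \cite{pidstrigach,stanczuk} and produces a ridge of $p_t$ \cite{genovese}, but the height of a ridge may vary. The Morse--Bott hypothesis requires it to be exactly constant.

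It is not clear that \eqref{eq:potential} leaves room for this. Wang proved in 2026 that $q_t$ has finitely many critical points when $\mu$ has finite support. Am\'endola and Rodriguez \cite{ar} and Okuno \cite{okuno} describe that result and extend it to all finite Gaussian mixtures. For general $\mu$, the maximizers of $p_t$ are the hot spots of the heat equation, and they lie in the convex hull of the data \cite{ck}. Enciso, Garc\'ia-Ferrero and Peralta-Salas \cite{egp} prescribe local hot spots and level hypersurfaces of solutions of the heat equation up to a small error. Their approximation method produces features that survive perturbation, and it imposes no sign on the initial datum. Here the datum must be nonnegative, and an arbitrarily small perturbation can destroy a critical manifold. The only earlier examples of positive dimension that we know of come from a continuous rotational symmetry of $\mu$.

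\paragraph{Contributions}
This leads to the following question: \emph{which manifolds can be the minimizers of an exact diffusion potential, and where must the data lie to produce them?} We answer it in three steps.
\begin{itemize}
\item We prove a \emph{classification of algebraic manifolds} (Theorem~\ref{thm:class}). There is a single obstruction, located at infinity and independent of the noise level. When it is present, the manifold cannot even lie in a level set of the potential.
\item We find a \emph{sharp condition on the location of the data} at small noise (Theorem~\ref{thm:support}). It extends the convex hull property of hot spots to the complex points of the manifold, and in this form it is also sufficient.
\item We prove that \emph{every compact manifold is close to a realizable one} (Theorem~\ref{thm:dense}). The guarantees of \cite{npw} therefore apply to exact diffusion priors with image manifolds of any shape, without any symmetry.
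\end{itemize}

\section{Critical Manifolds of Exact Potentials}

All manifolds below are nonempty compact smooth submanifolds of $\R^N$, without boundary, of dimension $d$ with $1\le d<N$. As in \cite{npw}, a potential $q$ is \emph{Morse--Bott along} $\M$ if its critical set equals $\M$ near $\M$ and $\ker\nabla^2q(x)=T_x\M$ for all $x\in\M$. The letter $K$ denotes a nonempty compact convex set, and $K_\delta=\{x:\dist(x,K)\le\delta\}$. For $z=u+iv\in\C^N$, we write $|z|$ for the Hermitian norm and $z^2=z\cdot z=\sum_jz_j^2$.

\begin{definition}[Algebraic manifolds and realization]
A manifold $\M$ is \emph{algebraic} if, for each $x\in\M$, there are $N-d$ real polynomials that vanish on $\M$ and have independent gradients at $x$. Its \emph{complexification} $V\subset\C^N$ is the common zero set of all polynomials vanishing on $\M$. We set $Z=V\cap\R^N$. A data distribution \emph{realizes} $\M$ at level $t$ if $\argmin q_t=Z$ and $q_t$ is Morse--Bott along $\M$.
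\end{definition}

The manifold $\M$ is open and closed in $Z$, and $Z=\M$ whenever $\M$ is the full real zero set of a family of polynomials. The other points of $Z$ cannot be avoided: by Lemma~\ref{lem:identity}, they minimize $q_t$ as soon as all points of $\M$ do.

\begin{definition}[Circular manifolds]
An algebraic manifold is \emph{circular} if it lies in the zero set of a real polynomial of the form
\begin{equation}\label{eq:circular}
|x|^{2k}+\sum_{j=1}^kP_j(x)\,|x|^{2(k-j)},\qquad k\ge1,\quad \deg P_j\le j.
\end{equation}
\end{definition}

\begin{remark}[The point at infinity]\label{rem:infinity}
Let $\Sigma(x)=(2x,|x|^2-1)/(|x|^2+1)$ be the stereographic map into the sphere $S^N$. The polynomials \eqref{eq:circular} are exactly the functions $(1+|x|^2)^kF(\Sigma(x))$, where $F$ is a real polynomial of degree at most $k$ that equals $1$ at the north pole. Thus $\M$ is circular if and only if the Zariski closure of $\Sigma(\M)$ avoids that pole.
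\end{remark}

\begin{definition}[Admissible sets]
The \emph{Jensen ball} of $z=u+iv$ is the closed ball of $\R^N$ with center $u$ and radius $|v|$. The set $K$ is \emph{admissible} for $\M$ if it meets the Jensen ball of every point of $V$:
\begin{equation}\label{eq:admissible}
\dist(u,K)\le|v|\qquad\text{for all }u+iv\in V.
\end{equation}
\end{definition}

The name is borrowed from Jensen's discs in the geometry of polynomials \cite{marden}. A real point $a$ lies in the Jensen ball of $z$ exactly when $\re(z-a)^2\le0$.

\section{Obstructions and Realization Guarantees}

We first let the data occupy any bounded region, and then confine them to a given convex set. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Arbitrary bounded data}

\begin{theorem}[Realizable manifolds]\label{thm:class}
For an algebraic manifold $\M$, the following are equivalent:
\begin{enumerate}
\item for some data distribution and some $t>0$, the restriction of $q_t$ to $\M$ is locally constant;
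\item $\M$ is circular;
\item some compact convex set is admissible for $\M$;
\item for every $t>0$, some data distribution with a $\mathcal C^\infty$ density realizes $\M$ at level $t$.
\end{enumerate}
\end{theorem}

Condition 1 holds whenever $\M$ consists of critical points, whether they are minimizers or saddles, degenerate or not. An algebraic manifold is therefore either excluded in all these senses, or realized in the strongest one.

\subsection{Data in a prescribed convex set}

\begin{theorem}[Sharp location of the data]\label{thm:support}
For an algebraic manifold $\M$ and a compact convex set $K$, the following are equivalent:
\begin{enumerate}
\item $K$ is admissible for $\M$;
\item for every $\varepsilon>0$, there are arbitrarily small $t>0$ for which some data distribution on $K_\varepsilon$ satisfies $\M\subset\argmin q_t$;
\item for every $\varepsilon>0$, there are $c,t_0>0$ such that, for each $t\in(0,t_0]$, some $\mathcal C^\infty$ probability density $\mu_t$ supported in $K_\varepsilon$ realizes $\M$ at level $t$, and the nonzero eigenvalues of $\nabla^2q_t$ along $\M$ lie in $[c/t,1/t]$.
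\end{enumerate}
Suppose that these conditions hold. Let $\rho$ be a continuous probability density on $\R^N$, supported in $K$, that attains its maximum at every point of $Z$. Then condition 3 also holds with the additional requirement $\|\mu_t-\rho\|_\infty\le\varepsilon$.
\end{theorem}

The order $1/t$ of the spectral gap is the best possible. Indeed, if $X\sim\mu$ and $\xi$ is an independent standard Gaussian vector, differentiating \eqref{eq:potential} gives
\begin{equation}\label{eq:hessian}
\nabla^2q_t(x)=t^{-1}\mathrm{Id}-t^{-2}\operatorname{Cov}(X\mid X+\sqrt t\,\xi=x)\preceq t^{-1}\mathrm{Id}.
\end{equation}

\paragraph{How the data are built}
We choose a polynomial $f\ge0$ with real zero set $Z$. Gaussian convolution turns the operator $D=x-t\nabla$ into multiplication by $x$, so that
\[
m=1-f(D)\psi\qquad\Longrightarrow\qquad m\star g_t=1-f\cdot(\psi\star g_t).
\]
If $\psi\ge0$ is nonzero, the right-hand side is maximal exactly on $Z$. The difficulty is to make $m$ compactly supported and nonnegative. Compact support requires an exact solution of $f(D)\psi=1$ outside a neighborhood of $K$. Condition \eqref{eq:admissible} lets us choose $f$ so that a contour integral provides one. Near the edge of the support, the sign of $m$ is governed by the values of $f$ on outward normal rays, and these rays avoid $Z$ by convexity.

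\begin{remark}[Connections to classical tools]
The obstruction comes from extending $p_t$ to an entire function and bounding its growth. Smith \cite{smith} used analyticity and growth in a similar way to prove a discreteness theorem in dimension one. The $D_j$ are the creation operators of Bargmann's theory \cite{bargmann}. Bending a contour around the complex zeros of a symbol is standard for equations with constant coefficients \cite{hormander}. The choice of $f$ uses the Gelfand theory of rationally convex sets \cite{gamelin}.
\end{remark}

\begin{remark}[Dependence on the noise level]
The data in Theorem~\ref{thm:support} must depend on $t$. For fixed $\mu$ and $x$, the map $t\mapsto\nabla p_t(x)$ is analytic. A manifold that is critical on an interval of noise levels is therefore critical at all of them. This is impossible, because \eqref{eq:hessian} makes $q_t$ strictly convex for large $t$.
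\end{remark}

\subsection{What the Conditions Mean}

\paragraph{Shifts are allowed}
Every algebraic manifold contained in a sphere is circular, with $k=1$. This covers the periodic subpixel translates of a band-limited image. The case $k=2$ includes the tori $(|x|^2+a^2-b^2)^2=4a^2(x_1^2+x_2^2)$ with $a>b>0$. It also includes the smooth Cassini ovals $|x-a|^2|x+a|^2=b^4$ in the plane, which have no continuous symmetry when $a\ne0$.

\paragraph{A rotating light source is not}
A matte scene without shadows, lit by a distant source that turns around an axis, gives images $a+b\cos\tau+c\sin\tau$ with $a,b,c\in\R^N$. Assume that $b$ and $c$ are independent. On this ellipse, the coefficient of $e^{2ik\tau}$ in \eqref{eq:circular} is $4^{-k}\big((b-ic)^2\big)^k$. It vanishes only if $|b|=|c|$ and $b\perp c$. Unless the ellipse is a circle, no data distribution makes these images equally likely under $p_t$.

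\paragraph{Linear preprocessing matters}
If $\M$ is circular, then $|z^2|\le C(1+|z|)$ on $V$, see \eqref{eq:rootbound}. For any algebraic manifold, $V$ is unbounded, so we can choose $z_l\in V$ with $|z_l|\to\infty$ and $z_l/|z_l|\to\zeta$. If $B$ is an invertible real matrix and $B\M$ is circular, it follows that $(B\zeta)^2=0$. This is a nontrivial polynomial equation in $B$. Hence almost every linear image of an algebraic manifold is excluded.

\paragraph{The data may have to lie far away}
For $v=0$, condition \eqref{eq:admissible} says $Z\subset K$, which is the convex hull property. Complex points can demand much more. The oval $x_1^2+2x_2^2+\gamma|x|^4=1$ is circular for $\gamma>0$ and lies in the unit disc. By analytic continuation in $s$, its complexification contains points with
\[
z_1^2=\gamma s^2+2s-1,\qquad z_2^2=1-s-\gamma s^2.
\]
As $s\to+\infty$, they satisfy $|u|-|v|=s/(|z_1|+|z_2|)\to1/(2\sqrt\gamma)$. To realize this oval as $t\to0$, the data must reach a distance $1/(2\sqrt\gamma)-o(1)$ from the origin.

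\section{Approximation of Arbitrary Image Manifolds}

The obstruction is generic, and removing it carelessly pushes the data far away, as the last example shows. We now show that a suitable small deformation removes it and keeps the data in place. For images, the relevant choice below is $K=[-1,1]^N$.

\begin{theorem}[Density of exact Morse--Bott landscapes]\label{thm:dense}
Let $\M_0$ be any compact smooth manifold in the interior of $K$. Every $\mathcal C^\infty$ neighborhood of the inclusion of $\M_0$ contains an embedding whose image $\M$ is algebraic and has the following property.

For every probability measure $\nu$ on $K$ and every $\varepsilon>0$, there are $c,t_0>0$ such that, for each $t\in(0,t_0]$, some $\mathcal C^\infty$ probability density $\mu_t$ satisfies:
\begin{enumerate}
\item $\mu_t$ is supported in $K$ and lies within Wasserstein distance $\varepsilon$ of $\nu$;
\item $\mu_t$ realizes $\M$ at level $t$;
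\item the nonzero eigenvalues of $\nabla^2q_t$ along $\M$ lie in $[c/t,1/t]$.
\end{enumerate}
If $2d<N$, then $\M$ can be chosen with $Z=\M$, so that $\argmin q_t=\M$.
\end{theorem}

The main case is a measure $\nu$ carried by $\M_0$. The theorem then says that the manifold hypothesis implies the exact Morse--Bott hypothesis at small noise, after arbitrarily small changes of the manifold and of the data. The condition $2d<N$ is mild: the estimates in \cite{npw} are $d=16$ and $d=36$, for $N=12288$.

\begin{corollary}[Local recovery with an exact prior]\label{cor:blind}
Let $\theta\mapsto A(\theta)$ be $\mathcal C^2$, fix $\bar\theta$, and let $J_x$ be the Jacobian of $\theta\mapsto A(\theta)x$ at $\bar\theta$. Assume that $(\xi,\tau)\mapsto A(\bar\theta)\xi+J_x\tau$ is injective on $T_x\M_0\times\R^P$ for every $x\in\M_0$. Let $\M$ and $q_t$ be given by Theorem~\ref{thm:dense}, with $\M$ close enough to $\M_0$. Then, for every $\bar x\in\M$, the pair $(\bar x,\bar\theta)$ is a local minimizer of $L(\cdot,\cdot\,;A(\bar\theta)\bar x)$ with positive definite Hessian.
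\end{corollary}

The injectivity assumption combines the three compatibility conditions of \cite{npw}, and the conclusion is their recovery theorem. The new point is that its assumption on the potential is met by a prior of the form \eqref{eq:potential}.

\section{Conclusion}

Exact diffusion potentials with bounded data can be Morse--Bott along an algebraic manifold precisely when it is circular, and its Jensen balls decide where the data can lie at small noise. Realizable manifolds are exceptional, yet they approximate every compact manifold. The Morse--Bott hypothesis is thus consistent as a model for any image manifold, although it can fail for the manifold as given.

These results concern exact potentials, and we make no claim about trained networks or about the size of $t_0$. We do not classify non-algebraic manifolds. Our data can concentrate near the manifold, but their support has full dimension. We do not know which landscapes remain possible when the data are required to lie on a set of low dimension.

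\appendix
\section{Proofs}\label{sec:proofs}

Positive constants $c$ and $C$ may change from line to line. For $\delta>0$, define the open set
\[
\Omega=\Omega(K,\delta)=\{u+iv\in\C^N:\dist(u,K)>|v|+\delta\}.
\]
It is invariant under conjugation, and its real points are $\R^N\setminus K_\delta$. For $z\in\Omega$ and $a\in K$,
\begin{equation}\label{eq:omega}
\re(z-a)^2=(|u-a|-|v|)(|u-a|+|v|)\ge\delta\max(\delta,|z-a|)\ge c(1+|z|).
\end{equation}

\subsection{The obstruction}

\begin{lemma}\label{lem:identity}
An entire function that vanishes on an algebraic manifold $\M$ vanishes on $V$.
\end{lemma}

\begin{proof}
Near $x\in\M$, the set $V$ is contained in the complex manifold defined by the $N-d$ polynomials attached to $x$. By the implicit function theorem, that manifold is a holomorphic graph over $d$ coordinates, and real values of these coordinates parameterize $\M$. So the function vanishes on $V$ near $x$. By minimality of $V$, each irreducible component of $V$ meets $\M$. The function therefore vanishes on a nonempty open subset of each component. It vanishes on the whole component, whose smooth locus is connected and dense.
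\end{proof}

\begin{lemma}\label{lem:necessary}
Let $\mu$ be supported in $K$. Assume that the restriction of $p_t$ to an algebraic manifold $\M$ is locally constant, with smallest value $p_*$. Then $K_R$ is admissible, where $R\ge0$ is given by
\[
R^2=-2t\log\big(p_*(2\pi t)^{N/2}\big).
\]
\end{lemma}

\begin{proof}
The function $p_t(z)=(2\pi t)^{-N/2}\int e^{-(z-a)^2/2t}\,d\mu(a)$ is entire, and
\[
|p_t(u+iv)|\le(2\pi t)^{-N/2}\exp\Big(\frac{|v|^2-\dist(u,K)^2}{2t}\Big).
\]
It takes finitely many values $c_j\ge p_*>0$ on $\M$. Lemma~\ref{lem:identity}, applied to $\prod_j(p_t-c_j)$, gives $|p_t|\ge p_*$ on $V$. Hence $\dist(u,K)^2\le|v|^2+R^2$ on $V$, which implies $\dist(u,K_R)\le|v|$.
\end{proof}

\subsection{An equation without zeros in $\Omega$}

A real polynomial $f$ of degree $n\ge1$ is \emph{adapted} to $(K,\delta)$ if $f\ge0$ on $\R^N$ and, for some $c_0>0$,
\begin{equation}\label{eq:adapted}
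|f|\ge c_0\ \text{ on }\Omega,\qquad f(x)\ge c_0(1+|x|)^n\ \text{ on }\R^N\setminus K_\delta.
\end{equation}

\begin{lemma}\label{lem:polynomial}
Let $K$ be admissible for an algebraic manifold $\M$, and let $\delta>0$. There is a polynomial $f$ of the form \eqref{eq:circular}, adapted to $(K,\delta)$, whose real zero set is $Z$ and which satisfies $\ker\nabla^2f(x)=T_x\M$ on $\M$.
\end{lemma}

\begin{proof}
Let $\Lc_k$ be the complex span of the products of $k$ factors taken from $1,z_1,\dots,z_N,z^2$. Its elements are the sums $\sum_{j=0}^kP_j(z)(z^2)^{k-j}$ with $\deg P_j\le j$. Call \emph{denominator} any polynomial
\[
\ell(z)=(z-a)^2+\lambda,\qquad a\in K,\quad\re\lambda\ge0.
\]
By \eqref{eq:omega}, the functions $1/\ell$ and $z_j/\ell$ are bounded on $\Omega$. So is $z^2/\ell$, because $z^2-\ell$ is affine. The quotients $P/(\ell_1\cdots\ell_k)$, with $P\in\Lc_k$ and denominators $\ell_j$, thus form an algebra of bounded functions on $\Omega$. Those with $P=0$ on $\M$ form an ideal $\mathcal I$ of this algebra. Let $\mathcal B$ be the uniform closure of the algebra.

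\emph{The ideal $\mathcal I$ is dense in $\mathcal B$.} Suppose not. Its closure is then a proper ideal of a commutative unital Banach algebra, so some character $\Lambda$ of $\mathcal B$ vanishes on $\mathcal I$. Fix a denominator $\ell_0$ and set
\[
\zeta=(\zeta_0,\zeta',\zeta_{N+1})=\big(\Lambda(1/\ell_0),\Lambda(z/\ell_0),\Lambda(z^2/\ell_0)\big)\in\C\times\C^N\times\C.
\]
For every denominator $\ell$, the element $\ell/\ell_0$ is invertible. Therefore
\begin{equation}\label{eq:character}
\Lambda(\ell/\ell_0)=\zeta_{N+1}-2a\cdot\zeta'+(|a|^2+\lambda)\zeta_0\ne0\qquad(a\in K,\ \re\lambda\ge0).
\end{equation}
In particular $\zeta\ne0$. If a homogeneous polynomial $H$ of degree $k$ vanishes on $W=\{[1:z:z^2]:z\in V\}$, then $H(\zeta)=\Lambda(H(1,z,z^2)/\ell_0^k)=0$. Hence $[\zeta]$ lies in the projective closure $\overline W$ of $W$.

If $\zeta_0\ne0$, then $\zeta=\zeta_0(1,z,z^2)$ for some $z\in V$. Admissibility gives $a\in K$ with $\re(z-a)^2\le0$. The choice $\lambda=-(z-a)^2$ contradicts \eqref{eq:character}.

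If $\zeta_0=0$, then by \eqref{eq:character} the compact convex set $\{\zeta_{N+1}-2a\cdot\zeta':a\in K\}\subset\C$ avoids $0$. After multiplying $\zeta$ by a complex number of modulus one, we may assume that this set lies in the open right half-plane. The curve selection lemma gives a holomorphic germ $\tau\mapsto\zeta(\tau)$ with $\zeta(0)=\zeta$ and $[\zeta(\tau)]\in W$ for $\tau\ne0$. By the open mapping theorem, there are $\tau_l\to0$ with $\zeta_0(\tau_l)$ real and positive. The corresponding points $z^{(l)}\in V$ satisfy
\[
\zeta_0(\tau_l)\,(z^{(l)}-a)^2\longrightarrow\zeta_{N+1}-2a\cdot\zeta'\qquad\text{uniformly in }a\in K.
\]
For large $l$ we get $\re(z^{(l)}-a)^2>0$ for all $a\in K$, which contradicts admissibility. This proves density.

\emph{Construction of $f$.} By density, there are $P\in\Lc_k$ vanishing on $\M$ and $Q=\ell_1\cdots\ell_k$ with $|P|\ge c|Q|$ on $\Omega$. Let $f_1,\dots,f_J$ be real generators of the ideal of $\M$. Replacing $P$ and $Q$ by a common power, we may assume $k\ge\deg f_j$, so that $f_j\in\Lc_k$. Then $|f_j|\le C|P|$ on $\Omega$. By conjugation, the same bound holds with $P^*(z)=\overline{P(\bar z)}$ in place of $P$. For small $\gamma>0$, the real polynomial
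\[
f=PP^*+\gamma\sum_jf_j^2\in\Lc_{2k}
\]
therefore satisfies $|f|\ge|PP^*|/2\ge c$ on $\Omega$. On $\R^N$ it equals $|P|^2+\gamma\sum_jf_j^2$, which gives its sign, its zero set and the kernel of its Hessian along $\M$. Outside $K_\delta$ we have $f(x)\ge c|Q(x)|^2\ge c(1+|x|)^{4k}$. Only the term $(z^2)^{2k}$ of an element of $\Lc_{2k}$ can reach degree $4k$, so its coefficient in $f$ is positive. Dividing by this coefficient gives the form \eqref{eq:circular}.
\end{proof}

\subsection{An exact solution outside the data}

The operators $D_j=x_j-t\partial_j$ commute, so $P(D)$ is defined for every polynomial $P$. Write $P^{(\alpha)}=\partial^\alpha P$. The rule $D_j(ab)=aD_jb-t(\partial_ja)b$ gives
\begin{equation}\label{eq:leibniz}
P(D)(ab)=\sum_\alpha\frac{(-t)^{|\alpha|}}{\alpha!}\,(\partial^\alpha a)\,P^{(\alpha)}(D)b.
\end{equation}
Let $\psi$ be smooth on $\R^N$, with all $D^\alpha\psi$ of polynomial growth. Integration by parts gives $(D_j\psi)\star g_t=x_j(\psi\star g_t)$, and hence
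\begin{equation}\label{eq:intertwine}
(P(D)\psi)\star g_t=P\cdot(\psi\star g_t).
\end{equation}

\begin{lemma}\label{lem:exterior}
Let $f$ be adapted to $(K,\delta)$, let $E=\R^N\setminus K_{2\delta}$, and let $0<t\le1$. There is a smooth function $\phi:E\to\R$ such that, on $E$,
\begin{enumerate}
\item $f(D)\phi=1$;
\item $|P(D)\phi-P/f|\le C\sqrt t\,(1+|x|)^{n+\deg P}$ for every real polynomial $P$;
\item $|f\phi-1|\le C\sqrt t$.
\end{enumerate}
The constants depend only on $N$, $\delta$, $c_0$, and bounds on the degrees and coefficients of $f$ and $P$.
\end{lemma}

\begin{proof}
\emph{The contours.} Set $\kappa(v)=\sqrt{\delta^2+|v|^2}-\delta$ for $v\in\R^N$. Then
\[
\kappa^2-|v|^2=-2\delta\kappa,\qquad|v|-\delta\le\kappa\le|v|,\qquad\kappa\ge\tfrac13\min(|v|^2/\delta,|v|).
\]
Call a pair $(a,e)\in\R^N\times S^{N-1}$ \emph{separating} if $(a-b)\cdot e>2\delta$ for all $b\in K$. This is an open condition. For $a\in E$, let $e(a)$ be the unit vector pointing from the projection of $a$ on $K$ towards $a$. It is continuous in $a$, and $(a,e(a))$ is separating. For a separating pair, the contour
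\[
\Gamma_{a,e}:\ v\in\R^N\longmapsto z=a+\kappa(v)e+iv
\]
lies in $\Omega$, since $\dist(a+\kappa e,K)>2\delta+\kappa\ge|v|+\delta$. For $G$ holomorphic with polynomial growth on $\Omega$, and for real $x$ with $|x-a|<\delta/2$, put
\[
I_{a,e}[G](x)=i^{-N}(2\pi t)^{-N/2}\int_{\Gamma_{a,e}}\exp\Big(\frac{(z-x)^2}{2t}\Big)G(z)\,dz_1\wedge\dots\wedge dz_N.
\]
On the contour, $\re(z-x)^2\le\delta^2/4-\delta\kappa(v)$. The integrand thus decays exponentially in $|v|$, locally uniformly in $(a,e,x)$. We may differentiate under the integral, which gives $D_jI_{a,e}[G]=I_{a,e}[z_jG]$. A holomorphic $N$-form on an open subset of $\C^N$ is closed. By Stokes' theorem and the exponential decay, $I_{a,e}[G](x)$ is therefore locally constant in $(a,e)$.

\emph{The solution.} Define $\phi(x)=I_{x,e(x)}[1/f](x)$ on $E$. Fix $a\in E$ and let $x$ be close to $a$. Moving the pair $(b,e(b))$ as $b$ runs through the segment $[a,x]$ shows that $\phi(x)=I_{a,e(a)}[1/f](x)$. Hence $\phi$ is smooth, and
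\begin{equation}\label{eq:kernel}
P(D)\phi(x)=\int_{\R^N}k_t(v)\,\frac{P(z)}{f(z)}\,dv,\qquad z=x+\kappa(v)e+iv,\quad e=e(x),
\end{equation}
where
\[
k_t(v)=(2\pi t)^{-N/2}\exp\Big(\frac{(\kappa e+iv)^2}{2t}\Big)(1-i\,e\cdot\nabla\kappa).
\]
We claim that $\int k_t\,dv=1$. Replace $e$ by $se$ with $s\in[0,1]$. For $G=1$ the integrand is entire, and $\re(s\kappa e+iv)^2\le-2\delta\kappa$. So Stokes' theorem shows that the integral does not depend on $s$. At $s=0$ it is the integral of $g_t$. Taking $P=f$ in \eqref{eq:kernel} now proves assertion 1.

\emph{The estimates.} We have $|k_t|\le2(2\pi t)^{-N/2}\exp(-\delta\kappa/t)$. The lower bound on $\kappa$ and the substitution $v=\sqrt t\,v'$ give
\begin{equation}\label{eq:moments}
\int|k_t(v)|\,|v|^j\,dv\le C_jt^{j/2}\qquad(j\ge0,\ t\le1).
\end{equation}
Since $|z-x|\le2|v|$ and $|f|\ge c_0$ on $\Omega$,
\[
\Big|\frac{P(z)}{f(z)}-\frac{P(x)}{f(x)}\Big|\le C|v|(1+|x|+|v|)^{n+\deg P}.
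\]
With \eqref{eq:kernel} and \eqref{eq:moments}, this proves assertion 2.

For assertion 3, use $|f(z)-f(x)|\le C|v|(1+|x|+|v|)^{n-1}$. If $|v|\le c_1(1+|x|)$ with $c_1$ small, then \eqref{eq:adapted} gives $|f(z)|\ge f(x)/2\ge c(1+|x|)^n$, so $|f(x)/f(z)-1|\le C|v|$. Otherwise, $|f(z)|\ge c_0$ gives $|f(x)/f(z)-1|\le C|v|^n$. Integrating against $|k_t|$ proves the assertion. Finally, we replace $\phi$ by its real part, which preserves all three properties.
\end{proof}

\subsection{Nonnegative data with compact support}

The function $5\delta-\dist(\cdot,K)$ is concave and $1$-Lipschitz. Mollifying it gives a smooth concave function $r$ that differs from it by at most $\delta/2$. In particular, $r\ge\delta/2$ on $K_{4\delta}$ and $r<0$ outside $K_{6\delta}$.

Let $f$ be adapted to $(K,\delta)$, with real zero set $Z_f\subset K_\delta$. A \emph{profile} is a smooth function $\beta:\R^N\to[0,1]$ that equals $1$ near $Z_f$, is positive exactly on $\{r>0\}$, and equals $\exp(-1/r)$ wherever $r>0$ is small enough.

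\begin{proposition}\label{prop:construction}
For each profile $\beta$, there are $t_0,\eta_0,c,C>0$ with the following property. For $0<t\le t_0$ and $0\le\eta\le\eta_0$, there are smooth functions $m\ge0$ and $w>0$ such that $m$ is supported in $K_{6\delta}$ and
\[
m\star g_t=1-fw,\qquad\|m-\beta\|_\infty\le C(t+\eta),\qquad w\ge c\eta/t\ \text{ on }Z_f.
\]
If $\beta=1$ on $K_{4\delta}$ and $\eta=0$, then $t_0$ depends on $f$ only through $n$, $c_0$ and a bound on its coefficients.
\end{proposition}

\begin{proof}
Choose a smooth $\chi:\R^N\to[0,1]$ that vanishes on $K_{3\delta}$ and equals $1$ outside $K_{4\delta}$. Choose a smooth $\vartheta\ge0$ that equals $1$ near $Z_f$ and is supported in $K_{2\delta}\cap\{\beta=1\}$. With $\phi$ from Lemma~\ref{lem:exterior}, set
\[
\psi=(1-\beta)\chi\,\phi+\frac{(1-\beta)(1-\chi)}{f}+\eta\,\frac{\vartheta}{t+f},\qquad m=1-f(D)\psi,\qquad w=\psi\star g_t.
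\]
The first two terms of $\psi$ extend smoothly by zero. For small $t$, Lemma~\ref{lem:exterior} gives $\phi>0$. Then $\psi$ is nonnegative and nonzero, so $w>0$. The same lemma shows that all $D^\alpha\psi$ have polynomial growth, and \eqref{eq:intertwine} yields $m\star g_t=1-fw$. For $x\in Z_f$ we have $f\le Ct$ on the ball of center $x$ and radius $\sqrt t$. For small $t$, this gives $w(x)\ge c\eta/t$.

\emph{Support.} Outside $K_{4\delta}$ we have $\psi=(1-\beta)\phi$ and $f(D)\phi=1$, so
\begin{equation}\label{eq:edge}
m=f(D)(\beta\phi).
\end{equation}
All derivatives of $\beta$ vanish on $\{r\le0\}$. Hence $m=0$ on that set.

\emph{Uniform approximation.} On $K_{6\delta}$, the functions $f^{(\alpha)}(D)\phi$ are bounded on the support of $\chi$, uniformly in $t$. By \eqref{eq:leibniz}, the operator $f(D)$ maps the first term of $\psi$ to $(1-\beta)\chi+O(t)$. It maps the second term, which is independent of $t$, to $(1-\beta)(1-\chi)+O(t)$.

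For the third term, put $s=\sqrt{t+f}$. Since $f\ge0$, we have $|\nabla f|^2\le Cf$ on compact sets. Thus $|f^{(\alpha)}|\le Cs^{2-|\alpha|}$ on $K_{6\delta}$ for every $\alpha$. The chain rule and the identity $f^{(\alpha)}(D)1=f^{(\alpha)}+O(t)$ then give
\[
|\partial^\alpha(\vartheta/s^2)|\le Cs^{-2-|\alpha|},\qquad|f^{(\alpha)}(D)1|\le Cs^{2-|\alpha|}.
\]
By \eqref{eq:leibniz} with $b=1$, we get $|f(D)(\vartheta/s^2)|\le C\sum_{|\alpha|\le n}(t/s^2)^{|\alpha|}\le C$. Altogether, $\|m-\beta\|_\infty\le C(t+\eta)$.

\emph{Positivity near the edge.} Consider points where $0<r\le\delta/4$ and $r$ is so small that $\beta=\exp(-1/r)$ nearby. There
\[
\partial^\alpha\beta=\beta\,r^{-2|\alpha|}\big((\nabla r)^\alpha+O(r)\big).
\]
Put $\lambda=t/r^2$, which may be arbitrarily large. By \eqref{eq:edge}, \eqref{eq:leibniz}, Lemma~\ref{lem:exterior} and Taylor's formula for $f$,
\begin{align}
\frac m\beta&=\sum_{|\alpha|\le n}\frac{(-\lambda)^{|\alpha|}}{\alpha!}\big((\nabla r)^\alpha+O(r)\big)\Big(\frac{f^{(\alpha)}(x)}{f(x)}+O(\sqrt t)\Big)\notag\\
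&=\frac{f(x-\lambda\nabla r(x))}{f(x)}+O\big((r+\sqrt t)(1+\lambda)^n\big).\label{eq:ray}
\end{align}
Concavity gives $r(x-\lambda\nabla r(x))\le r(x)\le\delta/4$, so the point $x-\lambda\nabla r(x)$ lies outside $K_{4\delta}$. Moreover, $\nabla r$ does not vanish on the compact set $\{0\le r\le\delta/4\}$, because $r$ is concave and is not maximal there. By \eqref{eq:adapted}, the first term in \eqref{eq:ray} is therefore at least $c(1+\lambda)^n$. It follows that $m>0$ on $\{0<r\le r_1\}$ for some fixed $r_1>0$ and all small $t$.

\emph{Positivity elsewhere.} On the compact set $\{r\ge r_1\}$, the profile has a positive lower bound. Uniform approximation gives $m>0$ there when $t$ and $\eta$ are small.

If $\beta=1$ on $K_{4\delta}$ and $\eta=0$, only the first term of $\psi$ remains. The estimates on this term involve $f$ only through $n$, $c_0$ and a bound on its coefficients. This proves the last assertion.
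\end{proof}

We will use the proposition through the following observation. Let $f$ be as in Lemma~\ref{lem:polynomial}, and suppose that $p_t$ is proportional to $1-fw$ with $w>0$ smooth. Then
\begin{equation}\label{eq:realize}
\argmin q_t=Z,\qquad\nabla^2q_t=w\,\nabla^2f\ \text{ on }\M.
\end{equation}
This Hessian is positive definite on the normal spaces. The derivative of $q_t$ along short normal rays is thus positive away from $\M$, and there are no other critical points near $\M$. Hence $\M$ is realized.

\subsection{Proof of Theorem~\ref{thm:class}}

\begin{proof}
The implication $4\Rightarrow1$ is immediate. Lemma~\ref{lem:necessary} gives $1\Rightarrow3$, and Lemma~\ref{lem:polynomial} gives $3\Rightarrow2$.

For $2\Rightarrow3$, note that the polynomial \eqref{eq:circular}, with $z^2$ in place of $|x|^2$, vanishes on $V$. The usual bound on the roots of a monic polynomial gives
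\begin{equation}\label{eq:rootbound}
|z^2|\le2\max_j|P_j(z)|^{1/j}\le C(1+|z|)\qquad(z\in V).
\end{equation}
Thus $(|u|-|v|)(|u|+|v|)\le C(1+|u|+|v|)$, and $|u|-|v|$ is bounded above on $V$. A large ball centered at the origin is admissible.

For $3\Rightarrow4$, take $f$ from Lemma~\ref{lem:polynomial}, written as in \eqref{eq:circular} with degree $n=2k$. For $R\ge1$, set $f_R(z)=R^{-n}f(Rz)$. These polynomials have uniformly bounded coefficients. On $\Omega(\{0\},1)$, inequality \eqref{eq:omega} gives $|z^2|\ge\max(1,|z|)$, so
\[
|f_R(z)-(z^2)^k|\le\sum_{j=1}^kR^{-2j}|P_j(Rz)|\,|z^2|^{k-j}\le\frac CR\,|z^2|^k.
\]
For all large $R$, the polynomial $f_R$ is therefore adapted to $(\{0\},1)$, with $c_0=2^{-n-1}$. Apply Proposition~\ref{prop:construction} with $\eta=0$ and a fixed profile equal to $1$ on the ball of radius $4$. The threshold $t_0$ is independent of $R$.

Given $t>0$, choose $R$ so large that $t/R^2\le t_0$. We obtain $m$ and $w$ with $m\star g_{t/R^2}=1-f_Rw$, and hence
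\[
m(\cdot/R)\star g_t=1-f\cdot R^{-n}w(\cdot/R).
\]
By \eqref{eq:realize}, the normalization of $m(\cdot/R)$ realizes $\M$ at level $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:support}}

\begin{proof}
The implication $3\Rightarrow2$ is immediate. Assume condition 2 and fix $\varepsilon$. For $t\le1$ and data on $K_\varepsilon$, the mass of $p_t$ in $K_{\varepsilon+1}$ is at least the standard Gaussian mass of the unit ball. So $\max p_t$ has a positive lower bound independent of $t$ and $\mu$. By Lemma~\ref{lem:necessary}, $K_{\varepsilon+R}$ is admissible, with $R^2=O(t\log(2/t))$. Letting $t\to0$ and then $\varepsilon\to0$ proves condition 1.

Assume condition 1. Take $\delta=\varepsilon/6$, the polynomial $f$ of Lemma~\ref{lem:polynomial}, any profile, and a fixed $\eta\in(0,\eta_0]$. Set $\mu_t=m/\int m$, with $m$ from Proposition~\ref{prop:construction}. By \eqref{eq:realize}, this density realizes $\M$. Since $w\ge c\eta/t$ on the compact set $\M$, the nonzero eigenvalues are at least $c/t$. The upper bound is \eqref{eq:hessian}. This proves condition 3.

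For the last assertion, $\beta_0=\rho/\max\rho$ is a uniform limit of profiles. Indeed, let $\gamma>0$ be small and let $\beta_1$ be a fine mollification of $\min(1,(1+\gamma)\beta_0)$. It equals $1$ near $Z$ and is supported in $K_\delta$. Let $\beta_2$ be a smooth function of $r$ with values in $[0,\gamma]$, positive exactly for $r>0$ and equal to $\exp(-1/r)$ for small $r>0$. Then $\beta=\beta_1+(1-\beta_1)\beta_2$ is a profile close to $\beta_0$. Choosing first $\beta$, then $\eta$, then $t_0$, we make $\|m-\beta_0\|_\infty$ as small as we wish. Both functions are supported in $K_\varepsilon$, so their normalizations $\mu_t$ and $\rho$ are also uniformly close.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dense} and Corollary~\ref{cor:blind}}

We use two approximation theorems, both for the $\mathcal C^\infty$ topology on embeddings.
\begin{itemize}
\item[(A)] Every compact smooth submanifold of $\R^N$ can be approximated by the set of nonsingular points of a real algebraic subset of $\R^N$ (Akbulut and King \cite{ak}).
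\item[(B)] If $2d<N$, every compact smooth $d$-dimensional submanifold of $S^N$ can be approximated by nonsingular real algebraic subsets of $S^N$.
\end{itemize}
Statement (B) is a case of Benoist's theorem \cite[Theorem~0.6]{benoist}. That theorem gives such approximations in the real locus of any smooth projective variety of dimension greater than $2d$, provided the unoriented cobordism class of the inclusion is algebraic. In $S^N$ the inclusion is homotopic to a constant map, whose class is algebraic by the Nash--Tognoli theorem.

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
\emph{Making the manifold circular.} Place the origin outside $\M_0$ and let $\iota(x)=x/|x|^2$. By (A), approximate $\iota(\M_0)$ by the nonsingular locus $X'$ of a $d$-dimensional algebraic set $X$. After a small translation, $0\notin X$. Some polynomial $F=1+F_1+\dots+F_k$, with $F_j$ homogeneous of degree $j$, then vanishes on $X$. The manifold $\M_1=\iota(X')$ is close to $\M_0$. It is algebraic, as one sees by composing equations with $\iota$ and clearing denominators. It is circular, because
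\[
|x|^{2k}F(\iota(x))=|x|^{2k}+\sum_{j=1}^kF_j(x)|x|^{2(k-j)}.
\]
If $2d<N$, we instead apply (B) to $\Sigma(\M_0)$ and let $\M_1$ be the preimage under $\Sigma$ of the approximation. The approximation is Zariski closed and avoids the north pole. So $\M_1$ is a full real algebraic set, and it is circular by Remark~\ref{rem:infinity}.

\emph{A rational cutoff.} The form \eqref{eq:circular} is preserved by translations, so we now place the origin in the interior of $K$. Let $H$ be the convex hull of $\M_1\cup\{0\}$. Choose $\delta>0$ such that $H_{3\delta}$ lies in the interior of $K$, and put $\Omega=\Omega(H_{2\delta},\delta)$. Let $\chi:\R^N\to[0,1]$ be smooth, equal to $1$ near $H_\delta$, and supported in $H_{2\delta}$.

The kernels $\gamma_l(1+|x|^2)^{-l}$, normalized to have integral one, form an approximate identity as $l\to\infty$, and $\gamma_l=O(l^{N/2})$. Replace their convolution with $\chi$ by a sufficiently fine Riemann sum. This gives rational functions
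\[
S_l(z)=\sum_jc_{l,j}\big(1+(z-a_{l,j})^2\big)^{-l},\qquad a_{l,j}\in H_{2\delta},\quad c_{l,j}>0,\quad\sum_jc_{l,j}=O(l^{N/2}),
\]
such that $0<S_l\le1+o(1)$ on $\R^N$ and $S_l\to1$ in $\mathcal C^\infty(H_\delta)$. By \eqref{eq:omega}, they have no poles in $\Omega$, and
\[
\sup_\Omega|S_l|\le Cl^{N/2}(1+\delta^2)^{-l}\longrightarrow0.
\]

\emph{Bringing the Jensen balls back to $K$.} Define $\Psi_l(z)=z/S_l(z)$ and
\[
\M=\{x\in\R^N:\Psi_l(x)\in\M_1\}.
\]
Each $x\in\M$ equals $S_l(x)$ times a point of $H$. Since $H$ is convex and contains $0$, we get $\M\subset H_{\delta/2}$ for large $l$. On the convex set $H_\delta$, the map $\Psi_l$ tends to the identity in $\mathcal C^\infty$. For large $l$ it is thus a diffeomorphism from $H_\delta$ onto a set containing $H$. Hence $\M$ is a small deformation of $\M_1$. Clearing denominators shows that $\M$ is algebraic, and that $Z=\M$ if $\M_1$ is a full real algebraic set.

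Let $P_1,\dots,P_k$ be the coefficients of an equation \eqref{eq:circular} for $\M_1$. The function
\[
G(z)=(z^2)^k+\sum_{j=1}^kS_l^{2j}P_j(z/S_l)\,(z^2)^{k-j}
\]
is a polynomial in $z$ and $S_l(z)$, and it vanishes on $\M$. On $\Omega$, inequality \eqref{eq:omega} with $a=0$ gives, for large $l$,
\[
|S_l^{2j}P_j(z/S_l)|\le C|S_l|^j(1+|z|)^j\le C|S_l|^j|z^2|^j.
\]
So $G$ has no zero in $\Omega$ when $l$ is large. Clearing its denominators, which do not vanish in $\Omega$, gives a polynomial that vanishes on $\M$ and has no zero in $\Omega$. Therefore $V\cap\Omega=\emptyset$, which says that $H_{3\delta}$ is admissible for $\M$.

\emph{Choosing the data.} Given $\nu$ and $\varepsilon$, contract $\nu$ slightly towards the origin and mollify it. This gives a continuous density close to $\nu$, with compact support in the interior of $K$. The set $Z\subset H_{3\delta}$ is compact and has measure zero. Raise the density to its maximal value on $Z$, changing it only on a small neighborhood of $Z$, and normalize. The resulting continuous density $\rho$ is maximal on $Z$ and can be taken within Wasserstein distance $\varepsilon/2$ of $\nu$.

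Let $K'$ be the convex hull of $H_{3\delta}$ and the support of $\rho$. It is admissible and lies in the interior of $K$. Theorem~\ref{thm:support}, applied to $K'$ and $\rho$ with a small enough tolerance, gives the three conclusions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:blind}]
By compactness, the injectivity assumption persists under $\mathcal C^1$-small deformations of $\M_0$. For $\bar x\in\M$, the gradient of $L$ vanishes at $(\bar x,\bar\theta)$. As in \cite{npw}, its Hessian there is the quadratic form
\[
(\xi,\tau)\longmapsto\sigma^{-2}|A(\bar\theta)\xi+J_{\bar x}\tau|^2+\xi\cdot\nabla^2q_t(\bar x)\xi.
\]
Both terms are nonnegative. The second vanishes only if $\xi\in T_{\bar x}\M$, and the first then vanishes only if $(\xi,\tau)=0$.
\end{proof}

\end{document}
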